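\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sH}{\mathcal H}
\newcommand{\sE}{\mathcal E}
\newcommand{\sM}{\mathcal M}
\newcommand{\sC}{\mathcal C}
\newcommand{\sfL}{\mathsf L}
\newcommand{\labs}{{\mathsf L_{\mathrm{abs}}}}
\newcommand{\hh}{\mathsf h}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of $\sH$-Consistency Bounds for\\ Score-Based Multi-Class Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that may abstain at a fixed cost is usually trained with a
surrogate loss. The main theorem of Mao, Mohri, and Zhong on
score-based abstention bounds the resulting abstention error for a
family of cross-entropy surrogates indexed by $\mu \ge 0$. We give a
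short, self-contained proof of that theorem, with the same assumptions
and constants, for every $\mu$. We move softmax mass from the predicted
label to the best one and integrate the rate at which the risk
decreases. For all $\mu < 2$, this rate lies above a straight line, and
the bound is the area of a triangle. No minimizer is computed, and
neither a series expansion nor Pinsker's inequality is used. A few more
lines give bounds that do not depend on the number of classes.
\end{abstract}

\section{Introduction}

When a wrong answer costs more than no answer, a classifier should be
allowed to abstain. The loss that describes this trade-off is
discontinuous, so one minimizes a smooth surrogate in its place. What
does a small surrogate error then imply about the abstention error, and
why?

The optimal abstention rule goes back to \citet{chow}, and
\citet{cdm} studied how to learn a predictor together with a rejector.
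In the \emph{score-based formulation} of \citet{ms}, abstention is one
more label, with a score of its own. They proved that a logistic
surrogate is Bayes-consistent, and \citet{cao} extended this to
surrogates built from other consistent multi-class losses.
\citet{source} made these guarantees quantitative. Their main result,
Theorem~1 of that paper, is an explicit \emph{$\sH$-consistency bound}
for each member $\sfL_\mu$ of a family of cross-entropy surrogates.

Their proof treats four ranges of $\mu$ separately. In three of them,
it solves one optimization problem in closed form, minimizes the answer
over the scores, and estimates the minimum by a Taylor expansion or by
Pinsker's inequality. The theorem can also be deduced from the bounds
of \citet{cross} for ordinary classification, but those rest on
calculations of the same kind. Appendix~\ref{app:related} discusses
further related work.

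This paper shows that all three steps can be omitted. After fixing
notation in Section~\ref{sec:prelim}, we state the theorem and describe
the argument in Section~\ref{sec:bounds}, compare it with earlier
proofs in Section~\ref{sec:compare}, and strengthen the conclusion in
Section~\ref{sec:free}. The contributions are:
\begin{itemize}
\item A complete proof of Theorem~1 of \citet{source} from the
  definitions, using only one-variable calculus and Jensen's inequality
  (Appendix~\ref{app:proofs}, through Section~\ref{app:main}).
\item Bounds for $\mu > 1$ that are independent of the number of
  classes (Appendix~\ref{app:free}).
\end{itemize}

\section{Preliminary}
\label{sec:prelim}

The setting is that of \citet{source}. Let $\mathcal D$ be a
distribution on $\mathcal X \times \{1,\dots,n\}$, with $n \ge 2$, and
let $p(x,y)$ be the probability of the label $y$ given $x$.

\paragraph{Score-Based Abstention Formulation}
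A hypothesis $h \in \sH$ gives a real score $h(x,y)$ to each
$y \in \{1,\dots,n+1\}$. Its prediction $\hh(x)$ is a label of highest
score, and $n+1$ means abstention. Ties are broken by a fixed rule that
favors $n+1$; the rule will play no role. For a cost $c \in (0,1)$, the
abstention loss is
\[
\labs(h,x,y) = 1_{\hh(x)\ne y}\,1_{\hh(x)\ne n+1} + c\,1_{\hh(x)=n+1}.
\]

\paragraph{Cross-Entropy Surrogates}
Write $s_y = e^{h(x,y)}/\sum_{y'=1}^{n+1} e^{h(x,y')}$ for the softmax
of the scores. For $\mu \ge 0$, set
\[
\sfL_\mu(h,x,y) = \ell_\mu(h,x,y) + (1-c)\,\ell_\mu(h,x,n+1),
\]
where $\ell_\mu(h,x,y)$ equals $(s_y^{\mu-1}-1)/(1-\mu)$ if $\mu \ne 1$
and $-\log s_y$ if $\mu = 1$. In both cases,
\begin{equation}
\label{eq:integral}
\ell_\mu(h,x,y) = \int_{s_y}^1 t^{\mu-2}\,dt .
\end{equation}

\paragraph{Hypothesis Sets}
The set $\sH$ is \emph{symmetric} if there is a family $\mathcal F$ of
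real functions such that, at each $x$, the score vectors $h(x,\cdot)$,
$h \in \sH$, form the product set
$\{f(x) : f \in \mathcal F\}^{n+1}$. It is \emph{complete} if
$\{h(x,y) : h \in \sH\} = \mathbb R$ for all $x$ and $y$. When both
hold, every vector of $\mathbb R^{n+1}$ is a score vector at every $x$.

\paragraph{Minimizability Gaps}
For a loss $\sfL$, let $\sC_\sfL(h,x) = \sum_{y=1}^n p(x,y)\sfL(h,x,y)$
be the conditional risk and $\sE_\sfL(h) = \E_x[\sC_\sfL(h,x)]$ the
risk. Their infima over $\sH$ are $\sC^*_\sfL(\sH,x)$ and
$\sE^*_\sfL(\sH)$; the latter is taken to be finite, so that the
differences below are defined. The \emph{minimizability gap} is
$\sM_\sfL(\sH) = \sE^*_\sfL(\sH) - \E_x[\sC^*_\sfL(\sH,x)]$, and the
\emph{calibration gap} is
$\Delta\sC_\sfL(h,x) = \sC_\sfL(h,x) - \sC^*_\sfL(\sH,x)$. Thus
\begin{equation}
\label{eq:gap}
\sE_\sfL(h) - \sE^*_\sfL(\sH) + \sM_\sfL(\sH) = \E_x[\Delta\sC_\sfL(h,x)].
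\end{equation}

\section{Cross-entropy score-based surrogate losses}

\subsection{$\sH$-Consistency Bounds}
\label{sec:bounds}

\begin{theorem}[$\sH$-consistency bounds; \citealp{source}, Theorem~1]
\label{thm:main}
Let $\sH$ be symmetric and complete. For every distribution
$\mathcal D$, every $h \in \sH$ and every $\mu \ge 0$,
\begin{equation}
\label{eq:main}
\sE_\labs(h) - \sE^*_\labs(\sH) + \sM_\labs(\sH)
\le \Gamma_\mu\bigl(\sE_{\sfL_\mu}(h) - \sE^*_{\sfL_\mu}(\sH) + \sM_{\sfL_\mu}(\sH)\bigr),
\end{equation}
where
\[
\Gamma_\mu(t) =
\begin{cases}
\sqrt{(2-c)\,2^\mu(2-\mu)\,t} & \mu \in [0,1),\\
\sqrt{2(2-c)(n+1)^{\mu-1}\,t} & \mu \in [1,2),\\
(\mu-1)(n+1)^{\mu-1}\,t & \mu \in [2,\infty).
\end{cases}
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. Its idea is as follows. At
a fixed $x$, weight each class by its conditional probability and the
abstention label by $1-c$. Let the heaviest label $i$ have weight $a$,
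and the predicted label $j$ weight $b$. The calibration gap of $\labs$
is then $a-b$. Now move softmax mass from $j$ to $i$. By
\eqref{eq:integral}, once an amount $t$ has been moved, the surrogate
risk is falling at the rate
\[
a(s_i+t)^{\mu-2} - b(s_j-t)^{\mu-2}.
\]
For $\mu < 2$, replacing both $s_i$ and $s_j$ by a number $m$ between
them can only lower this rate. The new rate stays above a decreasing
linear function until that function reaches zero, and the triangle
under the line has area proportional to $m^{\mu-1}(a-b)^2$. The first
two branches of $\Gamma_\mu$ are this one estimate, used with
$m \le \frac12$ and with $m \ge \frac1{n+1}$. For $\mu \ge 2$, we move
all the mass.

\subsection{Comparison with Earlier Proofs}
\label{sec:compare}

The transfer of mass between two labels comes from \citet{cross,source},
and for $\mu \ge 2$ our argument is theirs, written as an integral. The
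simplification is in the range $\mu < 2$, which accounts for most of
their proof. There they estimate the \emph{value} of the best transfer,
separately for $\mu < 1$, $\mu = 1$ and $1 < \mu < 2$. We estimate the
\emph{rate} along the transfer, once. This saves three steps.
\begin{itemize}
\item The best amount of mass to move is never computed. We stop where
  the linear lower bound vanishes.
\item There is no minimization over the scores to show that a tie is
  the worst case. For the rate, this is just the monotonicity of
  $t^{\mu-2}$.
\item The power mean
  $\bigl(\frac12 a^{1/(2-\mu)} + \frac12 b^{1/(2-\mu)}\bigr)^{2-\mu}$
  never appears, so it need not be expanded. The factor $1/(1-\mu)$
  does not appear either, so the logistic loss needs no separate
  argument.
\end{itemize}

Theorem~\ref{thm:main} also follows by applying Theorem~3 of
\citet{source} to Theorem~3.1 of \citet{cross} and the polynomial
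estimate that follows it. That deduction is brief, but it leaves the
power means and their Taylor estimates inside the cited results. The
general characterization of \citet{char} reduces such bounds to the
computation of an error transformation function. To reach $\Gamma_\mu$,
one must still evaluate that function and bound it by a quadratic. Our
proof uses none of these results. It goes directly to $\Gamma_\mu$ and
does not produce their finer, non-polynomial transformations.

\subsection{Bounds Independent of the Number of Classes}
\label{sec:free}

The number of classes enters our proof only through
$s_j \ge \frac1{n+1}$. But if $s_j$ is small, then so is every softmax
coordinate, and $h$ compares poorly with a hypothesis that concentrates
its mass on heavy labels. This leads to the following complement, which
is not needed for Theorem~\ref{thm:main} and which, to our knowledge,
is new.

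\begin{theorem}[Bounds independent of $n$]
\label{thm:free}
Under the assumptions of Theorem~\ref{thm:main}, for $\mu > 1$,
inequality \eqref{eq:main} also holds with $\Gamma_\mu$ replaced by
\[
\overline\Gamma_\mu(t) =
\begin{cases}
\sqrt{(2-c)\,2^\mu\,t} & \mu \in (1,2),\\
(\mu-1)\,\frac{3-2c}{1-c}\,t & \mu \in [2,\infty).
\end{cases}
\]
\end{theorem}

We prove this in Appendix~\ref{app:free}. The first branch replaces
$(n+1)^{\mu-1}$ by $2^{\mu-1}$, which is always smaller. The second is
an improvement whenever $(n+1)^{\mu-1} > \frac{3-2c}{1-c}$. For
$n = 100$ and $\mu = 1.7$, the factor under the square root drops from
about $25.3$ to about $1.6$. \citet{source} point to this factor to
explain the weak performance of $\mu = 1.7$ on CIFAR-100;
Theorem~\ref{thm:free} shows that the guarantee does not require it.

The proof of the first branch uses only that the weights are
non-negative and have a known sum. With weights summing to one, it gives
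$\sqrt{2^\mu t}$ for the generalized cross-entropy loss in ordinary
classification, in place of the bound $\sqrt{2n^{\mu-1}t}$ of
\citet{cross}.

\section{Conclusion}

The $\sH$-consistency bounds for cross-entropy score-based surrogates
follow from one integral along a segment of the simplex. Estimating the
integrand directly gives the published constants with no optimization.
It also isolates the single step where the number of classes enters,
and that step can be avoided.

\appendix

\section{Related work}
\label{app:related}

Comparing conditional risks and then applying Jensen's inequality is
the method of \citet{zhang} and \citet{bjm}; its multi-class form for
restricted hypothesis sets is due to \citet{awasthi}. The treatment of
abstention as a label of weight $1-c$ appears in \citet{ms},
\citet{cao} and \citet{source}. We use both ideas unchanged.

Regrets have been written as integrals before. \citet{rw} do so for
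binary proper losses, and \citet{growth} use an integral remainder to
show that the error transformations of smooth losses grow quadratically
near zero. Integrating a linear bound on a derivative is also how the
descent lemma of smooth optimization is proved \citep{nesterov}. Our
addition is the intermediate value $m$ together with the linear bound
\eqref{eq:line}, which yield the stated constants for all $\mu < 2$ at
once.

A second approach goes through divergences. For $\mu = 1$, the
calibration gap is a multiple of a relative entropy, and Pinsker's
inequality gives a short proof for that one value; see \citet{tan} for
regret bounds of this type. \citet{balanced} apply a Pinsker-type
inequality to logit-adjusted generalized cross-entropy losses, with a
constant that diverges as the exponent corresponding to $\mu$ tends to
$2$. \citet{beretta} find the sharp Pinsker constants for the proper
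Tsallis losses, a different family in which similar powers of $2$ and
of the number of classes occur.

Finally, work on deferral to several experts \citep{defer,duy} imports
the bounds of \citet{cross} through reductions, and inherits their
dependence on the number of labels.

\section{Proofs for cross-entropy score-based surrogates}
\label{app:proofs}

Fix $x$. Put $p_y = p(x,y)$ for $y \le n$ and $p_{n+1} = 1-c$, so that
$\sum_{y=1}^{n+1} p_y = 2-c$. Let $S$ be the set of probability vectors
in $\mathbb R^{n+1}$ with positive coordinates. For $s \in S$, define
\[
C(s) = \sum_{y=1}^{n+1} p_y \int_{s_y}^1 t^{\mu-2}\,dt,
\qquad
R(s) = C(s) - \inf_{S} C .
\]
A hypothesis $h$ with softmax vector $s$ at $x$ has conditional risks
$\sC_{\sfL_\mu}(h,x) = C(s)$, by \eqref{eq:integral}, and
$\sC_\labs(h,x) = 1 - p_{\hh(x)}$. Since $\sH$ is symmetric and
complete, it realizes every $s \in S$ and every prediction. Hence
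\begin{equation}
\label{eq:gaps}
\Delta\sC_{\sfL_\mu}(h,x) = R(s),
\qquad
\Delta\sC_\labs(h,x) = \max_y p_y - p_{\hh(x)} .
\end{equation}

\begin{lemma}
\label{lem:transfer}
Let $s \in S$, and let $i,j$ be labels with $a = p_i > b = p_j$. Then
\begin{align}
R(s) &\ge \frac{m^{\mu-1}(a-b)^2}{2\max\{1,2-\mu\}\,(a+b)}
&& \text{if } 0 \le \mu < 2 \text{ and } s_i \le m \le s_j,
\label{eq:quad}\\
R(s) &\ge \frac{s_j^{\mu-1}(a-b)}{\mu-1}
&& \text{if } \mu \ge 2.
\label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
Moving mass $\tau \in [0,s_j)$ from coordinate $j$ to coordinate $i$
gives a vector $s' \in S$, so
\begin{equation}
\label{eq:transfer}
R(s) \ge C(s) - C(s')
= \int_0^\tau \bigl[a(s_i+t)^{\mu-2} - b(s_j-t)^{\mu-2}\bigr]\,dt .
\end{equation}

\medskip\noindent\textbf{The Case $\mu < 2$.}
Let $q = 2-\mu$, $k = \max\{1,q\}$ and
$\theta = \frac{a-b}{k(a+b)} \le \frac1k \le 1$. For $0 \le z < \theta$,
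\[
(1+z)^{-q} \ge 1-kz
\qquad\text{and}\qquad
\Bigl(\frac{1+z}{1-z}\Bigr)^{q} \le \frac{1+kz}{1-kz}.
\]
The first holds because the convex function $(1+z)^{-q}$ lies above its
tangent $1-qz$. In the second, the two sides agree at $0$ and have
logarithmic derivatives $\frac{2q}{1-z^2} \le \frac{2k}{1-k^2z^2}$.
Since $z < \theta$ makes $a - b\frac{1+kz}{1-kz}$ positive, the two
bounds combine to give
\begin{equation}
\label{eq:line}
\begin{aligned}
a(1+z)^{-q} - b(1-z)^{-q}
&= (1+z)^{-q}\Bigl[a - b\Bigl(\frac{1+z}{1-z}\Bigr)^{q}\Bigr]\\
&\ge (1-kz)\Bigl[a - b\,\frac{1+kz}{1-kz}\Bigr]
= a-b-k(a+b)z .
\end{aligned}
\end{equation}
Take $\tau < m\theta$ in \eqref{eq:transfer}. As $t^{-q}$ is decreasing
and $s_i \le m \le s_j$, the integrand is at least
$a(m+t)^{-q} - b(m-t)^{-q}$. Substitute $t = mz$, apply
\eqref{eq:line}, and let $\tau \uparrow m\theta$:
\[
R(s) \ge m^{1-q}\int_0^\theta \bigl[a-b-k(a+b)z\bigr]\,dz
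= \frac{m^{\mu-1}(a-b)^2}{2k(a+b)} .
\]

\medskip\noindent\textbf{The Case $\mu \ge 2$.}
Use $(s_i+t)^{\mu-2} \ge t^{\mu-2}$ in \eqref{eq:transfer} and let
$\tau \uparrow s_j$. Both $t^{\mu-2}$ and $(s_j-t)^{\mu-2}$ have
integral $s_j^{\mu-1}/(\mu-1)$ over $[0,s_j]$, which gives
\eqref{eq:lin}.
\end{proof}

\subsection{Proof of the $\sH$-Consistency Bounds (Theorem~\ref{thm:main})}
\label{app:main}

\begin{proof}
Let $s$ be the softmax vector of $h$ at $x$, let $j = \hh(x)$, and let
$i$ maximize $p_i$. Put $a = p_i$ and $b = p_j$. We claim that
$a-b \le \Gamma_\mu(R(s))$. This is clear if $a = b$, so suppose
$a > b$. Then $i \ne j$, so $a+b \le 2-c$ and $s_i+s_j \le 1$. Since
$s_j$ is the largest coordinate of $s$, we have
\[
s_i \le s_j, \qquad s_i \le \tfrac12, \qquad s_j \ge \tfrac1{n+1}.
\]
Apply \eqref{eq:quad} with $m = s_i$ if $\mu < 1$, \eqref{eq:quad} with
$m = s_j$ if $1 \le \mu < 2$, and \eqref{eq:lin} if $\mu \ge 2$. We find
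that $R(s)$ is at least, respectively,
\[
\frac{(a-b)^2}{(2-c)\,2^\mu(2-\mu)},
\qquad
\frac{(a-b)^2}{2(2-c)(n+1)^{\mu-1}},
\qquad
\frac{a-b}{(\mu-1)(n+1)^{\mu-1}} .
\]
This is the claim. By \eqref{eq:gaps} and Jensen's inequality for the
concave function $\Gamma_\mu$,
\[
\E_x[\Delta\sC_\labs(h,x)]
\le \E_x\bigl[\Gamma_\mu(\Delta\sC_{\sfL_\mu}(h,x))\bigr]
\le \Gamma_\mu\bigl(\E_x[\Delta\sC_{\sfL_\mu}(h,x)]\bigr),
\]
which is \eqref{eq:main} by \eqref{eq:gap}.
\end{proof}

\subsection{Proof of the Bounds Independent of $n$ (Theorem~\ref{thm:free})}
\label{app:free}

\begin{proof}
Keep the notation of the previous proof. As $\overline\Gamma_\mu$ is
concave, it suffices to show $a-b \le \overline\Gamma_\mu(R(s))$ when
$a > b$. Put $\alpha = \mu-1 > 0$ and $Z(v) = \sum_y p_y v_y^\alpha$.
Then $C = (2-c-Z)/\alpha$, so $R$ extends continuously to the closed
simplex, where $\alpha R = \max Z - Z$. Since $s_j$ is the largest
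coordinate of $s$,
\begin{equation}
\label{eq:Z}
Z(s) \le (2-c)\,s_j^\alpha .
\end{equation}

\medskip\noindent\textbf{The Case $1 < \mu < 2$.}
Let $u$ have $u_i = u_j = \frac12$ and all other coordinates zero.
Approaching $u$ by vectors of $S$ whose $i$th and $j$th coordinates are
equal shows that \eqref{eq:quad} holds at $u$ with $m = \frac12$. If
$Z(s) \le Z(u)$, then
\[
R(s) \ge R(u) \ge \frac{2^{-\alpha}(a-b)^2}{2(a+b)}
\ge \frac{(a-b)^2}{2^\mu(2-c)} .
\]
Otherwise, \eqref{eq:Z} gives
$(2-c)s_j^\alpha > Z(u) = 2^{-\alpha}(a+b)$, and \eqref{eq:quad} with
$m = s_j$ yields
\[
R(s) \ge \frac{s_j^\alpha(a-b)^2}{2(a+b)} \ge \frac{(a-b)^2}{2^\mu(2-c)} .
\]

\medskip\noindent\textbf{The Case $\mu \ge 2$.}
Placing all the mass on $i$ shows that $\max Z \ge a$. Thus
$a \le \alpha R(s) + (2-c)s_j^\alpha$, by \eqref{eq:Z}. Multiply by
$a-b$, and use $a-b \le a$ in the first term and \eqref{eq:lin} in the
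second:
\[
a(a-b) \le (a+2-c)\,\alpha R(s).
\]
Finally, $a \ge p_{n+1} = 1-c$, so
\[
a-b \le \Bigl(1+\frac{2-c}{1-c}\Bigr)\alpha R(s)
= (\mu-1)\,\frac{3-2c}{1-c}\,R(s). \qedhere
\]
\end{proof}

\end{document}
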